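# Eigenvalue Clustering and Optimal Polynomial-Time Classification of Multi-dimensional Functional Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the classification of non-Gaussian functional data whose log density ratio is a modular function of the scores in an unknown Karhunen–Loève basis. For every polynomially decaying spectrum, we find the exact exponent of the best excess risk attainable from a bounded number of unsupervised features. It is governed by how tightly the eigenvalues cluster, and functional principal components attain it. This exponent can be strictly smaller than the minimax exponent. Assuming that learning with errors is subexponentially hard, we show for spectra with regular clustering that no polynomial-time classifier does better. This gives the exact polynomial-time exponent for Hölder models. In one example the minimax exponent is $1/4$ in every dimension, while the polynomial-time exponent is $1/6$ for the spectrum of Brownian motion and $0$ for that of the Brownian sheet.

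*Key words and phrases:* Functional classification; Functional principal components; Learning with errors; Minimax excess risk; Multi-dimensional functional data.

## 1 Introduction

Speech spectra and brain scans are random functions on domains of dimension one, two or three. A basic task is to predict the class of a new one from $n$ labelled examples. The usual recipe has two steps: functional principal component analysis (FPCA) turns each function into scores, and a multivariate classifier is fitted to some of them [5, 6].

Wang, Cao and Shang [16] use a deep neural network in the second step and call the result FDNN. When the log density ratio is a modular, that is compositional, function of the scores, they obtain a minimax rate $n^{-S_0}$ that involves neither the covariance nor the dimension of the domain. Their analysis takes the basis as known and the network as a global risk minimizer, and it treats the passage to a general basis as a technical matter. The recent theory of transformer classifiers [17] allows infinitely many scores and discrete sampling, but also uses a given basis and a global minimizer. Two questions therefore remain. Is the two-step recipe optimal when FPCA is actually performed? If not, does any feasible method do better?

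In this paper we show that the answers depend on a clustering exponent $\kappa\in[1,\infty]$ of the eigenvalues. Let $\alpha$ be the noise exponent, $\beta_*$ the overall smoothness, and $\varrho$ the rate at which the influence of late scores decays. The best exponent of a two-step classifier is exactly
$$
\min\Big\{S_0,\ \frac{\alpha+1}{2\kappa/\varrho+2/\beta_*}\Big\},\tag{1}
$$
and FPCA attains it. Exhaustive search over a dense first layer can beat (1) by a power of $n$. However, under a standard cryptographic assumption and a regularity condition on the clusters, no polynomial-time classifier can. This applies to networks of any architecture trained by any polynomial-time optimizer. Standard models for curves have $\kappa=1$. Several standard models for images have $\kappa=\infty$, and then no polynomial rate is feasible, although the minimax rate is polynomial.

Our arguments draw on several earlier ideas. The known-basis rate belongs to the line of work [1, 12, 16, 20]. Relative perturbation bounds for FPCA are developed in [7, 8], and small rotations of the basis give lower bounds for eigenfunction estimation in [15, 18]. Song, Zadik and Bruna [13] proved that a periodic function of a hidden direction is cryptographically hard to learn from isotropic data. That is the closest hardness result, and it is the mechanism behind the case of exactly repeated eigenvalues. Conversely, a covariance aligned with the hidden direction is known to help [10, 21]. Our dimension count for two-step classifiers is of the type used by Barron [2], and computationally constrained minimax rates appear in [3, 19]. The new point is the exact threshold at which the covariance stops helping. To reach it, we hide a cryptographic secret in a rotation of one eigenfunction that is too small to be detected from the training functions.

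Section 2 sets up the model and defines the clustering exponents. Section 3 describes the classifier. Section 4 states the main results, Section 5 works out three examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Functional Bayes classifier under an unknown basis

Let $\mathcal S=[0,1]^d$, let $X$ be a centered random element of $L^2(\mathcal S)$, and let $Y$ be uniform on $\{-1,1\}$. Write the covariance operator of $X$ and its standardized scores as
$$
\Omega=\sum_{j\ge1}\lambda_j\,\psi_j\otimes\psi_j,\qquad z_j=\lambda_j^{-1/2}\langle X,\psi_j\rangle ,
$$
where $(\psi_j)$ is an unknown orthonormal basis. Let $Q^*$ be the logarithm of the Radon–Nikodym derivative of the law of class $1$ with respect to that of class $-1$. Then $\eta:=\mathbb E(Y\mid X)=\tanh(Q^*/2)$, and the Bayes classifier is $G^*=\operatorname{sign}Q^*$. The scores may be dependent and need not have a Lebesgue density.

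We fix a spectrum $\lambda_1\ge\lambda_2\ge\cdots>0$ with
$$
\lambda_j=j^{-r+o(1)}\quad\text{for some } r>1,\tag{2}
$$
and impose no condition on its gaps. The relative width of a window of eigenvalues is $\gamma_j(D)=1-\lambda_{j+D}/\lambda_j$. With $\inf\emptyset=\infty$, define
$$
\begin{aligned}
\kappa&=\inf\{k:\ \text{for some integer } D,\ \ \gamma_j(D)\ge j^{-k}\text{ for all large }j\},\\
\kappa_-&=\inf\{k:\ \text{for some } A>0,\ \ \gamma_j(\lceil\log^Aj\rceil)\ge j^{-k}\text{ for all large }j\}.
\end{aligned}
$$
Clearly $\kappa_-\le\kappa$. Also $\kappa_-\ge1$, because an admissible $k<1$ would make $\lambda_{2j}/\lambda_j$ decay faster than every power of $j$. We say that the spectrum has *regular clustering* if $\kappa_-=\kappa$. All examples in Section 5 have this property.

## 3 Windowed principal component classifier

Nearly equal eigenvalues mix their estimated eigenfunctions. We therefore allow each input of the fitted function to be a combination of a few neighbouring scores. Fix integers $D,\bar t\ge1$ and a finite family $\mathcal F$ of functions on $\mathbb R^{\bar t}$, and put $\mathbb G=n^{-2}\mathbb Z\cap[-2,2]$.

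- **Step 1.** Let $\widehat\Omega$ be the average of $X_i\otimes X_i$ over the first half of the sample, with eigenpairs $(\widehat\lambda_l,\widehat\psi_l)$. For $l\le n$, let $\widehat z_l(X)$ be $\widehat\lambda_l^{-1/2}\langle X,\widehat\psi_l\rangle$, clipped to $[-n,n]$ and rounded to a multiple of $n^{-2}$. Put $\widehat z_l=0$ if $\widehat\lambda_l=0$.
- **Step 2.** Let $\mathcal W_D$ be the set of $\bar t\times n$ matrices with entries in $\mathbb G$ in which each row is supported on $2D$ consecutive positions.
- **Step 3.** Among the rules $\operatorname{sign}f(W\widehat z)$ with $f\in\mathcal F$ and $W\in\mathcal W_D$, output one that makes the fewest errors on the second half of the sample.

We use two families $\mathcal F$, specified in Appendix A.2. The first is a net of modular functions. By [12] its members may be taken to be sparse ReLU networks, and the rule is then an FDNN with a banded first layer. The second consists of piecewise polynomials, for which Step 3 takes polynomial time.

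We compare this method with two large families of competitors. In both definitions, the integer $c$ may depend on the classifier but not on $n$.

**Definition 3.1.** A *two-step classifier* first computes at most $n^c$ features from $X_1,\dots,X_n$ alone. Each feature is a measurable function on $L^2(\mathcal S)$ with at most $n^c$ values. Using the labels, it then selects at most $c$ features and an arbitrary function of them. Neither step is limited in computing time.

**Definition 3.2.** Fix an orthonormal basis $(\phi_l)$ in which the data are recorded. A *polynomial-time classifier* is a randomized Boolean circuit of size $n^{O(1)}$. It reads the labels and the first $n^c$ coefficients of each training function and of the new function, clipped to $[-n^c,n^c]$ and rounded to multiples of $n^{-c}$.

A polynomial-time classifier need not use principal components, and it may learn its features from the labels.

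## 4 Optimality of functional principal components

For a law $P$ of $(X,Y)$, the excess risk of a classifier is
$$
\mathcal E_P(\widehat G)=\mathbb E\big[\,|\eta(X)|\,\mathbb I\{\widehat G(X)\ne G^*(X)\}\big].
$$
Fix $\alpha\ge0$, $\varrho>0$ and a modular architecture as in [12, 16]. It consists of a depth $q\ge0$, widths $d_1,\dots,d_q$, numbers of arguments $t_0,\dots,t_q$, and smoothness indices $\beta_0,\dots,\beta_q>0$. To exclude degenerate architectures, we suppose that $t_q\ge2$ and that every width is at least $\max_ut_u$. Let $\mathcal C^\beta(U,M)$ denote the Hölder ball of radius $M$ on $U$. Let $K$ be a constant that is sufficiently large in terms of these parameters and the spectrum.

**Assumption 1** (Tails). $\mathbb E\exp(\langle X,f\rangle^2/K^2)\le2$ whenever $\langle\Omega f,f\rangle\le1$. Moreover, $\sum_{l>M}\mathbb E\langle X,\phi_l\rangle^2\le KM^{-1/K}$ for all $M\ge1$.

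**Assumption 2** (Modular structure and truncation error). $Q^*=g(z_1,z_2,\dots)$, where $g=g_q\circ\cdots\circ g_0$ and $g_u:\mathbb R^{d_u}\to\mathbb R^{d_{u+1}}$, with $d_0=\infty$ and $d_{q+1}=1$. Each component of $g_u$ depends on at most $t_u$ arguments and belongs to $\mathcal C^{\beta_u}([-R,R]^{t_u},KR^K)$ for every $R\ge1$. Moreover, for all $J,R\ge1$,
$$
|g(z)-g(z')|\le KR^KJ^{-\varrho}\tag{3}
$$
whenever $z,z'\in[-R,R]^\infty$ agree in their first $J$ coordinates.

**Assumption 3** (Tsybakov noise condition). $\mathbb P(|\eta(X)|\le x)\le Kx^\alpha$ for all $x>0$.

Let $\mathcal H$ be the set of laws with the given spectrum that satisfy Assumptions 1–3 for some Karhunen–Loève basis. This is a uniform counterpart of the class in [16]. We specify the Hölder radii, require sub-Gaussian scores, and measure the truncation error in supremum norm rather than in probability. The second part of Assumption 1 only ensures that the data can be read in polynomial time.

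Our computational lower bound uses the following hypothesis.

**Assumption 4** (Learning with errors). There is $c_0>0$ with the following property. For every large $D$, there are a prime $m\le D^{1/c_0}$ and a symmetric random variable $e$ in $\mathbb Z_m$ with $\mathbb E\cos(2\pi e/m)\ge1/2$, such that no circuit of size $\exp(D^{c_0})$ distinguishes, with advantage $1/100$, pairs $(a,\langle a,s\rangle+e)$ from uniform pairs. Here $s$ is drawn once, uniformly from $\mathbb Z_m^D$, and each pair uses a fresh uniform $a\in\mathbb Z_m^D$ and a fresh $e$.

With discretized Gaussian noise, this is the subexponential form of the problem that Regev [11] related to worst-case lattice problems. With $m=2$ it is learning parity with noise. Hardness of either problem suffices.

Put $\beta_u^*=\beta_u\prod_{l>u}(\beta_l\wedge1)$, $\beta_*=\min_u\beta_u^*$ and $\bar t=t_0t_1\cdots t_q$. Define
$$
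S_0=\min_u\frac{\beta_u^*(\alpha+1)}{\beta_u^*(\alpha+2)+t_u},\qquad
\bar S_0=\frac{\beta_*(\alpha+1)}{\beta_*(\alpha+2)+\bar t},\qquad
S(k)=\frac{\alpha+1}{2k/\varrho+2/\beta_*},
$$
with $S(\infty)=0$. Here $S_0$ is the exponent of [16], and $\bar S_0=S_0$ when $q=0$.

Let $S_{\rm all}$ be the supremum of those $S$ for which some classifier satisfies $\sup_{P\in\mathcal H}\mathcal E_P(\widehat G)=O(n^{-S})$. Define $S_{\rm two}$ and $S_{\rm poly}$ in the same way for two-step and polynomial-time classifiers. All classifiers may know the spectrum.

**Theorem 4.1.** *For every spectrum satisfying (2), the following hold.*

*(i) $S_{\rm two}=\min\{S_0,S(\kappa)\}$, and the classifier of Section 3 attains every smaller exponent.*

*(ii) $S_{\rm poly}\ge\min\{\bar S_0,S(\kappa)\}$.*

*(iii) Under Assumption 4, $S_{\rm poly}\le\min\{S_0,S(\kappa_-)\}$.*

*In particular, suppose that Assumption 4 holds and the clustering is regular. If $q=0$, or more generally if $\bar S_0\geq\min\{S_0,S(\kappa)\}$, then*
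$$
S_{\rm poly}=S_{\rm two}=\min\{S_0,S(\kappa)\}.
$$

The exponent $S(\kappa)$ can be read as follows. A signal of size $\delta$ may sit on a score of index $j\approx\delta^{-1/\varrho}$ and oscillate at scale $\delta^{1/\beta_*}$. Apart from a bounded number of directions, the covariance locates $\psi_j$ to within an angle $j^\kappa/\sqrt n$. If this angle is below the scale of oscillation, estimated scores suffice. If it is above, the remaining search can encode a cryptographic problem. Equating the two scales gives $\delta^{\alpha+1}=n^{-S(\kappa)}$.

The next result shows that this loss is often not statistical.

**Proposition 4.2.** *For every spectrum satisfying (2),*
$$
\min\{S_0,S^\dagger\}\le S_{\rm all}\le S_0,\qquad S^\dagger=\frac{\alpha+1}{1/\varrho+\max\{\alpha+2,\,2/\beta_*\}} .
$$
*In particular, $S_{\rm all}=S_0$ if $\beta_*\ge1$ and $\varrho\ge\min_u\beta_u^*/t_u$.*

For repeated eigenvalues, the computational lower bound can be made quantitative.

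**Proposition 4.3.** *Let Assumption 4 hold and put $D_n=\lceil(\log n)^{2/c_0}\rceil$. Suppose that $\lambda_{j_n}=\lambda_{j_n+D_n}$ for some $2\le j_n\le n$ and all large $n$. There is a constant $C$ such that every polynomial-time classifier satisfies*
$$
\sup_{P\in\mathcal H}\mathcal E_P(\widehat G)\ge(j_n\log n)^{-C}\quad\text{for all large }n.
$$
*This remains true if both classes are known to have mean zero and covariance $\sum_l\lambda_l\phi_l\otimes\phi_l$.*

We have used the pooled covariance, whereas [16] uses eigenfunctions common to the two classes. In all our lower bounds the class means vanish and both class covariances are diagonal in $(\psi_j)$, so the two conventions agree there.

## 5 Examples

### 5.1 Curves with separated eigenvalues

Suppose that $\lambda_j\asymp j^{-r}$ and $\lambda_j-\lambda_{j+1}\gtrsim j^{-r-1}$, as in [7, 18]. Brownian motion is an example. Then $\kappa=\kappa_-=1$.

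For $q=0$, the known-basis exponent is attainable in polynomial time if
$$
2/\varrho+2/\beta_0\le\alpha+2+t_0/\beta_0 .
$$
Under Assumption 4 this condition is also necessary. Since always $\kappa_-\ge1$, no spectrum is more favourable.

### 5.2 Nearly isotropic fields

An isotropic field on the two-dimensional sphere has eigenvalues of multiplicity $2\ell+1$, and a slight anisotropy splits them. As a model, take the numbers $\ell^{-2r}(1+i\ell^{-2k})$ for $\ell\ge1$ and $0\le i\le2\ell$, where $k>1$.

The $\ell$th block occupies indices $j\asymp\ell^2$. Relative gaps have order $j^{-k}$ inside a block and are larger between blocks. Hence $\kappa=\kappa_-=k$, so every value in $(1,\infty)$ occurs.

### 5.3 Images

The Brownian sheet on $[0,1]^d$ has eigenvalues $(2/\pi)^{2d}(k_1\cdots k_d)^{-2}$, where the $k_i$ are odd. They satisfy (2) with $r=2$.

Let $d\ge2$, and let $M$ be the product of the first $b$ odd primes, so that $\log M=O(b\log b)$. The eigenvalue with $k_1\cdots k_d=M$ has multiplicity at least $2^b$ and index at most $M^d$. Thus $\kappa=\kappa_-=\infty$. With $b=\lceil\log_2(D_n+1)\rceil$, Proposition 4.3 bounds the worst-case excess risk of every polynomial-time classifier from below by
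$$
(\log n)^{-C\log\log\log n}.
$$

A Whittle–Matérn field with Dirichlet boundary conditions has eigenvalues $(1+\pi^2|k|^2)^{-rd/2}$ for $k\in\mathbb N^d$. On $\{1,\dots,M\}^d$ the number $|k|^2$ takes at most $dM^2$ values. So some eigenvalue of index $O(M^d)$ has multiplicity at least $M^{d-2}/d$. For $d\ge3$ the lower bound becomes $(\log n)^{-C}$.

The table compares the examples for $q=0$, $t_0=2$, $\beta_0=1$, $\alpha=0$ and $\varrho=1/2$. Only its last column uses Assumption 4.

| Spectrum | $\kappa$ | $S_{\rm all}$ | $S_{\rm two}$ | $S_{\rm poly}$ |
|---|---|---|---|---|
| Brownian motion | $1$ | $1/4$ | $1/6$ | $1/6$ |
| Section 5.2 | $k$ | $1/4$ | $1/(4k+2)$ | $1/(4k+2)$ |
| Brownian sheet, $d\ge2$ | $\infty$ | $1/4$ | $0$ | $0$ |

## 6 Conclusion

An unknown Karhunen–Loève basis can be free statistically and still costly computationally. The cost is set by the clustering of the eigenvalues, which is where the dimension of the domain enters. Functional principal components are optimal among unsupervised features for every spectrum satisfying (2). Under Assumption 4 and regular clustering, no polynomial-time method improves on their exponent.

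Our results concern exponents and ignore factors $n^{o(1)}$. The two polynomial-time bounds need not match when $\kappa_-<\kappa$, or when $\bar S_0<\min\{S_0,S(\kappa)\}$. The latter case involves the efficient fitting of a modular function of finitely many variables, a question that already arises with a known basis.

## Appendix: Proofs

Constants $C,c$ may depend on the fixed parameters and on the spectrum. We write $x\preceq y$ if, for every $\epsilon>0$, we have $x\le C_\epsilon n^\epsilon y$ uniformly over $\mathcal H$ and over the indices involved. Throughout, $n$ is large and $R=\log n$.

### A.1 Accuracy of the estimated scores

We use Theorem 9 of [9]. Take $N$ independent copies of a centered Hilbert-space vector with covariance $\Sigma$ that is sub-Gaussian in the sense of Assumption 1. For $x\ge1$, with probability at least $1-e^{-x}$, the sample covariance satisfies
$$
\|\widehat\Sigma-\Sigma\|\le C\|\Sigma\|\max\{\sqrt y,y\},\qquad y=(\operatorname{tr}\Sigma/\|\Sigma\|+x)/N .
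$$
For a positive invertible operator $B$ that is diagonal in $(\psi_l)$, put $\theta(B)=\|B^{-1/2}(\widehat\Omega-\Omega)B^{-1/2}\|$. Applying the theorem to $B^{-1/2}X$ gives, with probability at least $1-n^{-3}$,
$$
\theta(B)\preceq\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/n}+\operatorname{tr}\Sigma/n,\qquad\Sigma=B^{-1}\Omega.\tag{4}
$$

**Lemma A.1.** *Let $J\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. With probability at least $1-1/n$ over the first half of the sample, the following holds for every $j\le J$. There is $w\in\mathbb G^n$ such that $|z_j-w^\top\widehat z|\preceq\varepsilon_j$ with probability at least $1-1/n$ over a new $X$. One may arrange either of the following.*

*(a) $\varepsilon_j=\sqrt{j/n}$, and $w$ is supported on indices $l\preceq j$.*

*(b) $\varepsilon_j=j^k/\sqrt n$, and $w$ is supported on $(j-D,j+D)$. Here $k\ge1$ and $D$ are constants such that $\gamma_i(D)\ge i^{-k}/2$ for all $i$, and $J^k\le n^{1/2-\epsilon}$.*

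*Proof.* Let $B_0=\Omega+\lambda_j$. By (2), $\operatorname{tr}(B_0^{-1}\Omega)\le j+\sum_{l>j}\lambda_l/\lambda_j\preceq j$. So (4) gives $\theta_0:=\theta(B_0)\preceq\sqrt{j/n}$. In particular $\theta_0\le1/10$, and
$$
\Omega\le B_0\le2(\widehat\Omega+\lambda_j).\tag{5}
$$
Let $\widehat P_I$ be the projection onto the span of $\{\widehat\psi_l:l\in I\}$. It suffices to find a set $I\subset\{l:\widehat\lambda_l\ge\lambda_j/2\}$ in the stated range with
$$
\|\Omega^{1/2}(\psi_j-\widehat P_I\psi_j)\|\preceq\varepsilon_j\sqrt{\lambda_j}.\tag{6}
$$

Indeed, put $w_l=\langle\psi_j,\widehat\psi_l\rangle(\widehat\lambda_l/\lambda_j)^{1/2}$ for $l\in I$. Then $\|w\|^2\le\langle\widehat\Omega\psi_j,\psi_j\rangle/\lambda_j\le2$. Before clipping and rounding,
$$
z_j-w^\top\widehat z=\lambda_j^{-1/2}\langle X,\psi_j-\widehat P_I\psi_j\rangle,
$$
which is controlled by (6) and Assumption 1. By (5), the scores with $l\in I$ have variance at most $6$. They therefore all lie in $[-R,R]$ outside an event of probability $o(1/n)$. Rounding $w$ and $\widehat z$ then adds an error $\preceq1/n$.

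*(a)* Take $I=\{l:\widehat\lambda_l\ge\lambda_j/2\}$ and $\Pi=\mathrm{Id}-\widehat P_I$. By (5), $\|B_0^{1/2}\Pi\|^2\le3\lambda_j$. Since $(\widehat\Omega-\lambda_j)\Pi\psi_j=\Pi(\widehat\Omega-\Omega)\psi_j$,
$$
\|\Pi\psi_j\|\le\frac2{\lambda_j}\,\|\Pi B_0^{1/2}\|\,\theta_0\,\|B_0^{1/2}\psi_j\|\le5\theta_0 .
$$
Hence $\|\Omega^{1/2}\Pi\psi_j\|\le5\theta_0\sqrt{3\lambda_j}$, which is (6). The min–max principle gives $\widehat\lambda_l\le\lambda_l+\theta_0(\lambda_l+\lambda_j)$. So $l\in I$ implies $\lambda_l\ge\lambda_j/3$, and then $l\preceq j$ by (2).

*(b)* Put $\Delta=j^{-k}\lambda_j/(4D)$, $b_l=|\lambda_l-\lambda_j|+\Delta$ and $B=\sum_lb_l\psi_l\otimes\psi_l$. Telescoping in steps of length $D$ gives
$$
b_l\ge c(1+|l-j|)\,j^{-k}(\lambda_l\wedge\lambda_j)\qquad(l\le2j).
$$
For $l>2j$ we have $b_l\ge b_{2j}\ge cj^{1-k}\lambda_{2j}$. Using $\lambda_l\le b_l+\lambda_l\wedge\lambda_j$ and (2), we obtain
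$$
\sum_l\frac{\lambda_l}{b_l}\le2j+Cj^k\log(2j)+Cj^{k-1}\sum_{l>2j}\frac{\lambda_l}{\lambda_{2j}}\preceq j^k .
$$
By (4), $\theta:=\theta(B)\preceq j^k/\sqrt n$, so $\theta=o(1)$.

Let $I$ be the maximal run of consecutive indices that contains $j$ and in which successive eigenvalues differ by less than $\Delta$. One of the $D$ gaps after $j$ is at least $\Delta$. If $j>D$, so is one of the $D$ gaps before $j$. Thus $I\subset(j-D,j+D)$, and $|\lambda_l-\lambda_j|\le D\Delta\le\lambda_j/4$ on $I$.

Let $\mathcal K$ be the circle with diameter $[\min_I\lambda_l-\Delta/2,\ \max_I\lambda_l+\Delta/2]$. For $\zeta\in\mathcal K$ and every $l$, we have $|\lambda_l-\zeta|\ge\Delta/2$ and $|\zeta-\lambda_j|\le(D+\tfrac12)\Delta$. Therefore
$$
b_l\le(2D+4)|\lambda_l-\zeta|.\tag{7}
$$
Now $\Omega-\theta B\le\widehat\Omega\le\Omega+\theta B$, and both sequences $\lambda_l\pm\theta b_l$ are nonincreasing. The min–max principle gives $|\widehat\lambda_l-\lambda_l|\le\theta b_l$. By (7), $\mathcal K$ encloses $\widehat\lambda_l$ exactly when $l\in I$, and these eigenvalues exceed $\lambda_j/2$.

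Put $H=B(\Omega-\zeta)^{-1}$ and $F=B^{-1/2}(\widehat\Omega-\Omega)B^{-1/2}$. Then $\|H\|\le2D+4$ by (7), and
$$
B^{1/2}\{(\widehat\Omega-\zeta)^{-1}-(\Omega-\zeta)^{-1}\}B^{1/2}=(\mathrm{Id}+HF)^{-1}H-H
$$
has norm at most $C\theta$. Integration over $\mathcal K$ yields $\|B^{1/2}(\widehat P_I-P_I)B^{1/2}\|\le C\Delta\theta$, where $P_I$ is the population projection. Finally, $B\psi_j=\Delta\psi_j$ and $\Omega\le(\lambda_j/\Delta)B$. Hence the left side of (6) is at most $C\theta\sqrt{\lambda_j}$. ∎

### A.2 Upper bounds

The function $g$ depends on at most $\bar t$ coordinates. On $[-3R,3R]^{\bar t}$ it has $\beta_*$-Hölder norm $\preceq1$. If all $\beta_u\ge1$, this follows from the chain rule, since $\beta_*=\min_u\beta_u$. Otherwise $\beta_*=\prod_u(\beta_u\wedge1)$, and Hölder exponents multiply under composition.

**Lemma A.2.** *If $z,z'\in[-2R,2R]^\infty$ differ only in coordinate $j$, and by at most $\varepsilon$, then*
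$$
|g(z)-g(z')|\preceq\begin{cases}\varepsilon^{\beta_*},&\beta_*\le1,\\ j^{-\varrho(1-1/\beta_*)}\varepsilon,&\beta_*>1.\end{cases}
$$

*Proof.* Only the second case needs an argument. Let $f$ be $g$ as a function of coordinate $j$, and put $\ell=j^{-\varrho/\beta_*}$. The oscillation of $f$ on $[-3R,3R]$ is $\preceq j^{-\varrho}$, by (3) if $j\geq2$ and trivially if $j=1$. Hence, for $|x|\le 2R$, the Taylor polynomial of $v\mapsto f(x+\ell v)-f(x)$ of degree $\lceil\beta_*\rceil-1$ has supremum norm $\preceq j^{-\varrho}+\ell^{\beta_*}=2j^{-\varrho}$ on $[-1,1]$. All norms on polynomials of bounded degree are equivalent, so $\ell|f'(x)|\preceq j^{-\varrho}$. ∎

**The families $\mathcal F$.** We need a number $\delta_0$ and a family with two properties:
$$
\min_{f\in\mathcal F}\sup_{[-2R,2R]^{\bar t}}|f-g|\preceq\delta_0\ \text{ for every admissible }g,\qquad\log|\mathcal F|\preceq n\delta_0^{\alpha+2}.\tag{8}
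$$

For the first family, let $\delta_0^{\alpha+1}=n^{-S_0}$. The inputs of every module lie in a cube of polylogarithmic side. By the classical entropy bound for Hölder balls, the modules of layer $u$ have a net of radius $\delta_0^{\beta_u/\beta_u^*}$ and log-cardinality $\preceq\delta_0^{-t_u/\beta_u^*}$. An error in layer $u$ reaches the output with exponent $\beta_u^*/\beta_u$. Composing these nets, over the finitely many choices of arguments, gives (8).

For the second family, let $\delta_0^{\alpha+1}=n^{-\bar S_0}$. Partition $[-2R,2R]^{\bar t}$ into cubes of side about $\delta_0^{1/\beta_*}$. On each cube allow any polynomial of degree $\lceil\beta_*\rceil-1$, expanded at the center, with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$. Set the function to zero elsewhere. Taylor's theorem gives (8).

**Empirical risk minimization.** For a finite class $\mathcal A$ of rules, the empirical risk minimizer satisfies
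$$
\mathcal E_P(\widehat G)\le2\min_{G\in\mathcal A}\mathcal E_P(G)+C\Big(\frac{\log(2|\mathcal A|)}n\Big)^{(\alpha+1)/(\alpha+2)}.\tag{9}
$$
This is standard [4]. Assumption 3 gives $\mathbb P(G\ne G^*)\le C\mathcal E_P(G)^{\alpha/(\alpha+1)}$, and (9) follows from Bernstein's inequality and a union bound. Assumption 3 also shows that if $|f-Q^*|\le x$ outside an event of probability $p$, then
$$
\mathcal E_P(\operatorname{sign}f)\le Kx^{\alpha+1}+p.\tag{10}
$$

**Attainability in Theorem 4.1(i) and (ii).** There is nothing to prove if $\kappa=\infty$. Otherwise fix $k>\kappa$. After enlarging $D$, we have $\gamma_i(D)\ge i^{-k}/2$ for all $i$. Put
$$
\delta=\max\{\delta_0,\,n^{-S(k)/(\alpha+1)}\},\qquad J=\lceil\delta^{-1/\varrho}\rceil .
$$
Then $n^{-1/2}\le\delta$ and $J^k/\sqrt n\le C\delta^{1/\beta_*}$, so Lemma A.1(b) applies.

For each argument $z_j$ of $g$, take the vector from that lemma as a row of $W$ if $j\le J$, and a zero row otherwise. Outside an event of probability $C/n$, all arguments lie in $[-R,R]$ and the bounds of the lemma hold. By (3), setting the arguments with $j>J$ to zero changes $g$ by $\preceq\delta$.

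Now replace the other arguments one at a time, using Lemma A.2. If $\beta_*\le1$, each change is $\preceq(J^k/\sqrt n)^{\beta_*}\preceq\delta$. If $\beta_*>1$, each change is
$$
\preceq j^{\,k-\varrho+\varrho/\beta_*}/\sqrt n .
$$
This expression is monotone in $j$ and is $O(\delta)$ at both $j=1$ and $j=J$.

Thus some $f\in\mathcal F$ satisfies $|f(W\widehat z)-Q^*|\preceq\delta$ outside the exceptional event. We have $|\mathcal W_D|=n^{O(1)}$. Applying (8)–(10) conditionally on the first half of the sample gives $\mathcal E_P(\widehat G)\preceq\delta^{\alpha+1}$. Now let $k\downarrow\kappa$.

The rule uses at most $2D\bar t$ rounded scores, so it is a two-step classifier. With the second family it also runs in polynomial time. For each $W$, the minimization separates over the cubes, and each cube has $n^{O(1)}$ candidate polynomials.

Finite precision does not affect the argument. Given any $c'$, Assumption 1 and Markov's inequality let us choose $c$ in Definition 3.2 so that all functions are recorded to within $n^{-c'}$, with probability at least $1-1/n$. A backward stable eigensolver then returns, to any prescribed inverse polynomial accuracy, the eigenpairs of an operator within $n^{1-c'}$ of $\widehat\Omega$. The proof of Lemma A.1 uses $\widehat\Omega$ only through $\theta(B)$ with $B\ge n^{-C}$, and it uses only scores with $\widehat\lambda_l\ge n^{-C}$. For large $c'$ these errors are negligible. ∎

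**Attainability in Proposition 4.2.** Use the first family, and put $\delta=\max\{\delta_0,n^{-S^\dagger/(\alpha+1)}\}$ and $J=\lceil\delta^{-1/\varrho}\rceil$. Then
$$
J/n\le2\delta^{\max\{\alpha+2,\,2/\beta_*\}}.
$$
For a small $\epsilon>0$, let $W$ range over all matrices with entries in $\mathbb G$ that are supported on the first $\lceil Jn^\epsilon\rceil$ columns. Lemma A.1(a) gives score errors $\preceq\delta^{1/(\beta_*\wedge1)}$. By Lemma A.2 and (3), the approximation error is again $\preceq\delta$. The logarithm of the number of rules is $\preceq n^{1+\epsilon}\delta^{\alpha+2}$. Hence (9) and (10) give excess risk $\preceq n^\epsilon\delta^{\alpha+1}$. ∎

### A.3 Hiding a secret in an eigenfunction

Take integers $j\ge2$ and $D\ge1$, a prime $m$, and numbers $\nu\in[1/2,1]$ and $0<\delta\le\min\{j^{-\varrho},1/2\}$. Put
$$
h=\delta^{1/\beta_*},\qquad\gamma=\gamma_j(D),\qquad\vartheta=hm^2\sqrt D,\qquad p=\tfrac12(\delta/m)^\alpha .
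$$
Suppose that $\gamma\le1/2$ and that $\vartheta$ is below a small absolute constant. The constants in this subsection do not depend on $j,D,m,\nu$ or $\delta$.

**The rotation.** Let $L=m\lfloor1/(hm)\rfloor$, which lies in $[1/(2h),1/h]$. Let $a_0$ be uniform on $\{0,\dots,L-1\}$ and $a_1,\dots,a_D$ uniform on $\{0,\dots,m-1\}$, all independent. Their standard deviations satisfy $1/(8h)\le\sigma_0\le1/h$ and $\sigma_i\le m$ for $i\ge1$. For $s\in\{0,\dots,m-1\}^D$, set $s_0=1$ and
$$
T_s=\sum_{i=0}^Ds_ia_i,\qquad v=\big(s_i\sigma_i/\sqrt{\lambda_{j+i}}\big)_{i=0}^D .
$$
The angle between $v$ and the first coordinate vector is at most $C\vartheta$. Let $U$ be the plane rotation that takes this coordinate vector to $v/\|v\|$. Then $\|U-\mathrm{Id}\|_F\le C\vartheta$.

With $\Lambda=\operatorname{diag}(\lambda_j,\dots,\lambda_{j+D})$, define
$$
\Sigma_s=\Lambda+\frac{U\Lambda U^\top-\Lambda}{1-p}.
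$$
The difference $U\Lambda U^\top-\Lambda$ is unchanged when $\Lambda$ is replaced by $\Lambda-\lambda_j\mathrm{Id}$, which has norm $\gamma\lambda_j$. Therefore
$$
\|\Lambda^{-1/2}\Sigma_s\Lambda^{-1/2}-\mathrm{Id}\|_F\le C\gamma\vartheta\le\tfrac12 .\tag{11}
$$

**The law $P_s$.** Draw a state $N\in\{1,2,3,4\}$ with probabilities $\frac{1-p}2,\frac{1-p}2,\frac p2,\frac p2$. Given $N$, generate $X=\sum_l\xi_l\phi_l$ from three independent parts.

1. Put $\xi_1=\pm\sqrt{\lambda_1(1\pm N/5)}$, with two independent fair signs.
2. If $N\le2$, let $(\xi_j,\dots,\xi_{j+D})$ be centered Gaussian with covariance $\Sigma_s$. If $N\ge3$, let $\xi_{j+i}=\sqrt{\lambda_{j+i}}\,(a_i-\mathbb Ea_i)/\sigma_i$.
3. Let all other $\xi_l$ be independent centered Gaussians with variances $\lambda_l$.

The state is a function of $X$. When $N\geq3$, so is
$$
c_s(X)=(-1)^N\cos(2\pi T_s/m).
$$
Draw $Y$ with conditional mean $\eta=(-1)^N\tanh(1/2)$ if $N\le2$, and $\eta=\nu\delta c_s$ if $N\ge3$.

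Let $\widetilde P_s$ be the same law with $\Sigma_s$ replaced by $\Lambda$. Under $\widetilde P_s$, the law of $X$ does not depend on $s$. Let $\mu$ be the law of $X$ given $N\ge3$, which is the same under every $P_s$ and $\widetilde P_s$.

**Lemma A.3.** *The law $P_s$ belongs to $\mathcal H$. Its two classes have mean zero and the same covariance.*

*Proof. Covariance.* The block $(\xi_j,\dots,\xi_{j+D})$ has covariance $(1-p)\Sigma_s+p\Lambda=U\Lambda U^\top$, and it is uncorrelated with the other coefficients. So $\Omega$ has the prescribed spectrum. Its eigenfunctions are the $\phi_l$, rotated by $U$ within the block. In particular $\psi_j=\sum_iv_i\phi_{j+i}/\|v\|$. On $\{N\ge3\}$ this gives
$$
T_s=\omega z_j+\mathbb ET_s,\qquad\omega=\sqrt{\lambda_j}\,\|v\|\le3/h .\tag{12}
$$

States 1 and 2 give the same law to $(\xi_l)_{l\ge2}$ and opposite means to $Y$, and so do states 3 and 4. Hence $Y$ is uniform and independent of $(\xi_l)_{l\ge2}$. Given $N$, $Y$ and these coefficients, $z_1$ has mean $0$ and variance $1$. This proves the claim about the two classes.

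*Assumption 1.* Given $N$, the variable $\langle X,f\rangle$ is a sum of independent centered terms. Each is Gaussian or bounded by twice its standard deviation. By (11), their total variance is at most $C\langle\Omega f,f\rangle$. This gives the sub-Gaussian bound. The second condition follows from $\mathbb E\xi_l^2\le2\lambda_l$ and (2).

*Assumption 2.* Fix smooth compactly supported functions $\chi_0,\chi_1$ with values in $[-1,1]$ as follows. At the values of $z_1$ belonging to state $N$, the pair $(\chi_0,\chi_1)$ equals $((-1)^N,0)$ if $N\le2$, and $(0,(-1)^N)$ if $N\ge3$. By (12),
$$
Q^*=\chi_0(z_1)+\chi_1(z_1)\,\delta f(z_j/h),\qquad f(x)=\frac2\delta\operatorname{artanh}\Big(\nu\delta\cos\frac{2\pi(\omega hx+\mathbb ET_s)}m\Big).
$$
Here $|f|\le3$, and each derivative of $f$ is bounded by a constant. Since $\delta\le j^{-\varrho}$, condition (3) holds.

For the modular form, carry $z_1$ unchanged in one channel and process $z_j$ in another. Choose $u$ with $\beta_u^*=\beta_*$. Before layer $u$, use the identity. In layer $u$, use $x\mapsto h^{\beta_u}f(x/h)$. A later layer $l$ receives a value $\tau f(z_j/h)$ for some constant $\tau\le1$. If $\beta_l\ge1$, use the identity. Otherwise use
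$$
x\mapsto\tau^{\beta_l}\max\{-3,\min\{x/\tau,3\}\}.
$$
Each of these maps has the required Hölder norm, and the final amplitude is $h^{\beta_u^*}=\delta$. The last module also multiplies by $\chi_1(z_1)$ and adds $\chi_0(z_1)$, which is allowed because $t_q\ge2$.

*Assumption 3.* Since $m$ is not divisible by $4$, we have $|\cos(2\pi T/m)|\ge\sin(\pi/(2m))\ge1/m$ for every integer $T$. Hence
$$
\mathbb P(|\eta|\le x)\le p\,\mathbb I\{x\ge\delta/(2m)\}+\mathbb I\{x\ge\tanh(1/2)\}\le Kx^\alpha .\qquad∎
$$

The vector $(a_0,\dots,a_D)$ is uniform modulo $m$, and $s_0=1$. Orthogonality of characters therefore gives
$$
\langle c_s,c_{s'}\rangle_\mu=0\quad(s\ne s'),\qquad\tfrac12\le\|c_s\|_\mu^2\le1 .\tag{13}
$$
For a classifier $\widehat G$, define its average correlation
$$
\Gamma=m^{-D}\sum_s\widetilde{\mathbb E}_s\langle\widehat G,c_s\rangle_\mu ,
$$
where under $\widetilde{\mathbb E}_s$ the training sample is drawn from $\widetilde P_s$.

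**Lemma A.4.** *If $\sqrt n\,\gamma\vartheta\to0$ and $\Gamma\le1/5$, then $\max_s\mathcal E_{P_s}(\widehat G)\ge\delta^{\alpha+1}m^{-\alpha}/32$ for large $n$.*

*Proof.* For a fixed rule $G$, restrict the excess risk to $\{N\ge3\}$. Since $|c_s|\ge c_s^2$,
$$
\mathcal E_{P_s}(G)\ge\frac{p\nu\delta}2\big(\mathbb E_\mu|c_s|-\langle G,c_s\rangle_\mu\big)\ge\frac{p\delta}4\Big(\frac12-\langle G,c_s\rangle_\mu\Big).
$$
The laws $P_s$ and $\widetilde P_s$ differ only in one Gaussian covariance. By (11), their Kullback–Leibler divergence is at most $C\gamma^2\vartheta^2$. By Pinsker's inequality, the two training samples are at total variation distance $o(1)$. Averaging over $s$ therefore gives a risk of at least $\frac{p\delta}4\big(\frac12-\frac15-o(1)\big)\ge p\delta/16$. ∎

### A.4 Bounds on the correlation

**Lemma A.5.** *A two-step classifier with constant $c$ satisfies $\Gamma\le(n^{2c^2}/m^D)^{1/2}$.*

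*Proof.* Let $V\subset L^2(\mu)$ be the span of the indicators of the joint level sets of all $c$-tuples of features. Then $\widehat G\in V$ and $\dim V\le n^{2c^2}$. Since $\|\widehat G\|_\mu=1$, we have $\langle\widehat G,c_s\rangle_\mu\le\|\Pi_Vc_s\|_\mu$, where $\Pi_V$ is the orthogonal projection.

The space $V$ does not depend on the labels, so its law under $\widetilde P_s$ does not depend on $s$. By (13) and Bessel's inequality, $\sum_s\|\Pi_Vc_s\|_\mu^2\le\dim V$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma A.6.** *Let Assumption 4 hold. Take $D=D_n$, and take $m$ and $\nu=\mathbb E\cos(2\pi e/m)$ from that assumption. If $1/h\le n^{O(1)}$, every polynomial-time classifier satisfies $\Gamma\le1/5$ for large $n$.*

*Proof.* We build a distinguisher that uses $n+1$ pairs $(a,y)\in\mathbb Z_m^D\times\mathbb Z_m$.

From each of the first $n$ pairs, generate a function $X$ as under $\widetilde P_s$, using $a$ as $(a_1,\dots,a_D)$ and a fresh $a_0$. This does not require $s$. If $N\le2$, draw its label as prescribed. If $N\ge3$, draw its label with mean
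$$
\delta(-1)^N\cos\big(2\pi(a_0+y)/m\big).
$$
Train $\widehat G$ on these data. From the last pair, generate $X\sim\mu$ in the same way, and accept with probability
$$
\tfrac12+\tfrac12\,\widehat G(X)(-1)^N\cos\big(2\pi(a_0+y)/m\big).
$$

If the pairs are uniform, the acceptance probability is $1/2$. If $y=\langle a,s\rangle+e$, the symmetry of $e$ gives
$$
\mathbb E_e\cos\big(2\pi(a_0+y)/m\big)=\nu\cos(2\pi T_s/m).
$$
The training sample then has exactly the law $\widetilde P_s^{\,n}$, and the acceptance probability is $1/2+\nu\Gamma/2$. If $\Gamma>1/5$, the advantage exceeds $1/20$.

It remains to bound the size of the distinguisher. Only polynomially many rounded coefficients are needed. Given $N$ and the $a_i$, they are independent. Each has a law on a set of polynomial size, and this law depends only on $N$ and at most one $a_i$. These laws, the laws of $N$ and $a_0$, and the label and acceptance probabilities can all be stored in tables of polynomial size, with total simulation error $O(1/n)$. The resulting circuit has size $n^{O(1)}<n^{\log n}\le\exp(D^{c_0})$. Its random bits can be fixed without reducing the advantage. So $\Gamma>1/5$ would contradict Assumption 4. ∎

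### A.5 Lower bounds

**The bounds $S_{\rm two}\le S(\kappa)$ and $S_{\rm poly}\le S(\kappa_-)$.** Fix $k>0$ and $S>S(k)$. Given $j$, put
$$
\delta=j^{-\varrho},\qquad n=\lceil\delta^{-(\alpha+1)/S}\rceil .
$$
If $\gamma\le j^{-k}$, then
$$
\gamma h\le\delta^{k/\varrho+1/\beta_*}\le Cn^{-S/(2S(k))}.
$$
So both $h$ and $\sqrt n\,\gamma h$ are bounded by negative powers of $n$. Suppose that $m\le2n^\epsilon$ for a sufficiently small $\epsilon>0$, and that $D=n^{o(1)}$. Then $\vartheta\to0$ and $\sqrt n\,\gamma\vartheta\to0$. Whenever $\Gamma\le1/5$, Lemmas A.3 and A.4 give
$$
\sup_{P\in\mathcal H}\mathcal E_P(\widehat G)\ge cn^{-S-\alpha\epsilon}.\tag{14}
$$

For a two-step classifier with constant $c$, let $k<\kappa$ and $\nu=1$. Take a constant $D>2c^2/\epsilon$ and a prime $m\in[n^\epsilon,2n^\epsilon]$. By the definition of $\kappa$, infinitely many $j$ satisfy $\gamma_j(D)<j^{-k}$. Along these $j$, Lemma A.5 gives $\Gamma\to0$. So (14) holds for infinitely many $n$.

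For a polynomial-time classifier, let $k<\kappa_-$ and $A>2/c_0$. Infinitely many $j$ satisfy $\gamma_j(\lceil\log^Aj\rceil)<j^{-k}$. Since $\log n\asymp\log j$, we have $D_n\le\log^Aj$ for large $j$, and thus $\gamma_j(D_n)<j^{-k}$. Lemma A.6 applies, with $m=n^{o(1)}$. Again (14) holds for infinitely many $n$.

In both cases let $\epsilon\downarrow0$, then $S\downarrow S(k)$, and finally let $k$ increase to $\kappa$ or $\kappa_-$, respectively. ∎

**Proof of Proposition 4.3.** Take $j=j_n$, $D=D_n$, $m$ and $\nu$ as in Lemma A.6, and $\delta=\min\{j^{-\varrho},(m^2D)^{-\beta_*}\}$. Then $\gamma=0$ and $\vartheta\le D^{-1/2}$. Lemmas A.3, A.4 and A.6 give a risk of at least $\delta^{\alpha+1}m^{-\alpha}/32\ge(j_n\log n)^{-C}$. Since $U\Lambda U^\top=\Lambda$, both classes have covariance $\sum_l\lambda_l\phi_l\otimes\phi_l$. ∎

**The bound $S_{\rm all}\le S_0$.** This is the known-basis hypercube argument of [1, 16, 20], which we must realize inside $\mathcal H$. Let $u$ attain the minimum in $S_0$. For a small constant $c_1$, put
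$$
t=t_u,\qquad \delta=c_1n^{-S_0/(\alpha+1)},\qquad h=\delta^{1/\beta_u^*},\qquad p=\delta^\alpha/2 .
$$
Take a grid in $[3/4,5/4]^t$ that is symmetric about $(1,\dots,1)$, has mesh at least $h$, and consists of $2M\asymp h^{-t}$ points. Group its points into $M$ pairs.

Let $\psi_l=\phi_l$, and give $z_1,\dots,z_t$ independent fair signs. With probability $p$, let $(z_1^2,\dots,z_t^2)$ be uniform on the grid. Otherwise let it equal $(\frac14,\dots,\frac14)$ or $(\frac74,\dots,\frac74)$, with equal probabilities. Let the other scores be independent standard Gaussians. For $\varsigma\in\{-1,1\}^M$, let $Q^*$ equal $\varsigma_i\delta$ and $-\varsigma_i\delta$ at the two points of the $i$th pair, and $1$ and $-1$ at the two outer points.

The classes are balanced, the scores are uncorrelated with unit variance, and Assumptions 1 and 3 hold. For Assumption 2, pass $z_1,\dots,z_t$ unchanged to layer $u$. There use a sum of disjoint smooth bumps in $(z_1^2,\dots,z_t^2)$. The bumps on the grid have width $h$ and heights $\pm h^{\beta_u}$, and those at the outer points have fixed width and heights $\pm1$. In each later layer $l$, use $x\mapsto\operatorname{sign}(x)|x|^{\beta_l\wedge1}$. The resulting $g$ is bounded and depends only on the first $t$ scores, so (3) holds.

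Changing one $\varsigma_i$ changes the law of the sample by a Kullback–Leibler divergence of at most
$$
Cnp\delta^2/M\le Cn\delta^{\alpha+2+t/\beta_u^*}\le1/2 .
$$
A wrong decision on one pair costs an excess risk of order $p\delta/M$. Assouad's lemma [14] therefore gives a minimax risk of at least $cp\delta\ge c'n^{-S_0}$.

Together with Appendix A.2 and the bounds above, this proves Theorem 4.1 and Proposition 4.2. ∎

## References

1. J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.* 35:608–633, 2007.
2. A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39:930–945, 1993.
3. Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.
4. S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9:323–375, 2005.
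5. X. Dai, H.-G. Müller and F. Yao. Optimal Bayes classifiers for functional data and density ratios. *Biometrika* 104:545–560, 2017.
6. A. Delaigle and P. Hall. Achieving near perfect classification for functional data. *J. R. Stat. Soc. B* 74:267–286, 2012.
7. P. Hall and J. L. Horowitz. Methodology and convergence rates for functional linear regression. *Ann. Statist.* 35:70–91, 2007.
8. M. Jirak and M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. arXiv:1802.02869.
9. V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23:110–133, 2017.
10. A. Mousavi-Hosseini, D. Wu, T. Suzuki and M. A. Erdogdu. Gradient-based feature learning under structured data. *NeurIPS*, 2023.
11. O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56(6), 2009.
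12. J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48:1875–1897, 2020.
13. M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. arXiv:2106.10744.
14. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
15. M. Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869.
16. S. Wang, G. Cao and Z. Shang. Deep neural network classifier for multi-dimensional functional data. arXiv:2205.08592.
17. S. Wang, Y. Tian and G. Cao. Minimax-optimal transformer classification for functional data with a dense-sparse phase transition. arXiv:2612.09337.
18. S. Yan and F. Yao. Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
19. Y. Zhang, M. J. Wainwright and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918.
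20. Z. Zhang, L. Shi and D.-X. Zhou. Optimal convergence rates of deep neural network classifiers. arXiv:2506.14899.
21. *Learning a hidden index beyond input-aware feature spans.* arXiv:2612.25634.
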